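# A $\log^{3/2}$ Battery Capacity Law for Real-Time Energy Management in Radial Microgrids With Independent Fluctuations

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much storage a microgrid needs when its batteries help one another through lines of limited capacity. Batteries are ideal, supply costs are smooth and strongly convex, fluctuations are sub-Gaussian and independent across buses and slots, and every line has headroom $F\ge1$ above its optimal mean flow. On every radial network with $N$ buses, a causal policy that learns the statistics online comes within $\mu$ per bus of the unlimited-storage cost, using per-bus capacity $\mathcal O\big(1+1/(N\sqrt\mu)+\log^{3/2}(1/\mu)/F\big)$. On a path with nondegenerate fluctuations and line limits comparable to $F$, this order is necessary even with perfect foresight. For the infinite Gaussian line of Kanoria, Montanari, Tse, and Zhang, with zero-mean net generation and battery capacity $B$, the optimal cost is $\exp(-\Theta((BF)^{2/3}))$. This disproves their conditionally established square-root exponent. The main tool is a causal, constructive counterpart of the Leighton–Shor matching theorem. A weaker capacity bound is proved for all meshed networks under DC power flow.**

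***Index Terms*—Energy management, distributed storage, radial networks, fundamental limits, multiscale control.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N,\ i$ | Number and index of buses. |
| $T,\ t$ | Number and index of slots. |
| $B,\ F$ | Battery capacity per bus and line headroom. |
| $\mathbf A,\ \mathbf H$ | Incidence and power transfer matrices. |
| $\mathbf g_t,\ \mathbf q_t,\ \mathbf f_t$ | Net supplies, battery levels, and line flows. |
| $\lambda^*,\ \mathbf m$ | Clearing price and mean supplies at that price. |
| $\boldsymbol\xi_t,\ \mathbf u_t$ | Supply fluctuations and corrections. |

## I. INTRODUCTION

Batteries average renewable fluctuations over time, and lines average them over space. Both are expensive, so a basic question is how much of each is needed for nearly optimal real-time operation.

Lyapunov-based controllers for networked storage reach a cost gap $\mu$ with capacity $\mathcal O(1/\mu)$ [2], [3]. Li, Chen, Wang, and Giannakis [1] added online learning of the multiplier and obtained $\mathcal O(\log^2(\mu)/\sqrt\mu)$. For a single buffer, the order $1/\sqrt\mu$ is a familiar barrier [10], [11]. These bounds concern a fixed system, and they do not show what a large network can save.

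Kanoria *et al.* [4] studied that saving on an infinite line with known statistics. With zero-mean net generation, their linear-quadratic controller has cost $\exp(-\sqrt{BF})$, up to constant and logarithmic factors in the exponent. This corresponds to $B\approx\log^2(1/\mu)/F$. Their matching lower bound is conditional on a conjecture in probability.

With foresight, a line of batteries is a transport problem on a planar space–time grid. The relevant quantity is the largest ratio of random imbalance to perimeter. It grows as the $3/4$ power of the logarithm of the grid size, as found by Leighton and Shor [5]; see also [6]–[8]. Those upper bounds yield flows through duality, and the flows depend on the future. Shor [9] connected a one-sided matching problem with online bin packing. A storage controller, however, must respect upper and lower limits on both charge and flow, using only the past.

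This paper shows that such a controller attains the order available with foresight. The contributions, under assumptions (as1)–(as4) below, are as follows; see also Table I.

c1) An explicit causal rule balances a ring of buses at the Leighton–Shor order (Theorem 1).

c2) On every radial network, a learning-aided policy has per-bus gap $\mathcal O\big((NB)^{-2}+e^{-c(BF)^{2/3}}\big)$ (Theorem 2). On paths with nondegenerate fluctuations and line limits comparable to $F$, both terms are necessary, up to constants in front and in the exponent (Theorem 3). This also settles the exponent in [4] (Corollary 2).

c3) On every meshed network, capacity $\mathcal O\big(1+1/(N\sqrt\mu)+\log N\log(N/\mu)/F\big)$ suffices (Theorem 4).

Unlike [1], the model has no battery wear cost or power limit, and it requires independence across buses. The policy is centralized.

**TABLE I. Capacity per bus needed for gap $\mu$**

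| Reference | Network | Capacity | Converse |
|---|---|---|---|
| [2], [3] | Fixed | $1/\mu$ | No |
| [1] | Fixed | $\log^2(\mu)/\sqrt\mu$ | No |
| [4] | Infinite line | About $\log^2(1/\mu)/F$ | Conditional |
| This work | Any tree | $1+\frac1{N\sqrt\mu}+\frac{\log^{3/2}(1/\mu)}F$ | On paths |

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\operatorname{adj}$ is the adjugate, and $[x]_a^b$ clips $x$ to $[a,b]$. A variable $X$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\theta X}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. Constants $c,C>0$ may change between lines. They depend only on the parameters $\alpha,L,\sigma,\underline\sigma$ below, and never on $N$, $B$, $F$, or the topology.

## II. SYSTEM MODELING

### A. Modeling Preliminaries

The grid is a connected simple graph with $N\ge2$ buses. Its incidence matrix $\mathbf A$ has entry $+1$ where a line enters a bus and $-1$ where it leaves. With $\mathbf D$ the positive diagonal matrix of susceptances, the feasible DC flows form the set
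$$\mathcal F=\{\mathbf f=\mathbf D\mathbf A^\top\boldsymbol\theta:\ -\bar{\mathbf f}\le\mathbf f\le\bar{\mathbf f}\}.$$
For a zero-sum export vector $\mathbf y$, let $\mathbf{Hy}$ be the DC flow with $\mathbf{AHy}=-\mathbf y$, and set $\mathbf{H1}=\mathbf 0$. The grid is *radial* if it is a tree.

In slot $t$, bus $i$ observes a state $s_t^i$, such as its demand, renewable output, and price. It chooses a net supply $g_t^i\in\mathbb R$ at cost $\Phi^i(g_t^i;s_t^i)$. The constraints are
$$\mathbf q_{t+1}=\mathbf q_t+\mathbf g_t+\mathbf{Af}_t,\qquad \mathbf 0\le\mathbf q_t\le B\mathbf 1,\qquad\mathbf f_t\in\mathcal F.\tag{1}$$

**(as1)** The states are independent over $i$ and $t$, and identically distributed over $t$.

**(as2)** Each $\Phi^i(\cdot;s)$ is $\alpha$-strongly convex with an $L$-Lipschitz derivative. Its value and derivative at zero are integrable.

Let $g^i(\lambda;s)$ minimize $\Phi^i(g;s)-\lambda g$. Its difference quotients in $\lambda$ lie in $[1/L,1/\alpha]$, so a unique price $\lambda^*$ satisfies $\sum_i\mathbb Eg^i(\lambda^*;s_t^i)=0$. Define
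$$m^i=\mathbb Eg^i(\lambda^*;s_t^i),\qquad\xi_t^i=g^i(\lambda^*;s_t^i)-m^i.$$

**(as3)** Each $\xi_t^i$ is $\sigma$-sub-Gaussian.

**(as4)** Entrywise, $|\mathbf{Hm}|\le\bar{\mathbf f}-F\mathbf 1$. Moreover, $B,F\ge1$.

The condition $B,F\ge1$ only fixes the energy unit in which $\sigma$ is measured.

### B. Problem Statement

A policy is *causal* if its decisions in slot $t$ depend only on states up to slot $t$. It is *clairvoyant* if they may depend on all states. Its per-bus gap is
$$\operatorname{Gap}=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E\big[\Phi^i(g_t^i;s_t^i)-\Phi^i(m^i+\xi_t^i;s_t^i)\big].$$
The benchmark requires batteries to balance only on average, as in the relaxation used in [1]. The task is to find the smallest $B$ for which $\operatorname{Gap}\le\mu$ is achievable.

## III. LAGRANGE DUALITY AND PROBLEM REFORMULATION

Define the correction $\mathbf u_t=\mathbf g_t-\mathbf m-\boldsymbol\xi_t$. Then (1) gives
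$$\boldsymbol\xi_t+\mathbf u_t=\mathbf q_{t+1}-\mathbf q_t-\mathbf A(\mathbf f_t-\mathbf{Hm}).\tag{2}$$

**Lemma 1:** Under (as1)–(as3), every feasible policy satisfies
$$\frac\alpha2\,\mathcal U\le\operatorname{Gap}\le\frac L2\,\mathcal U,\qquad \mathcal U:=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\mathbb E\|\mathbf u_t\|^2.$$

*Proof:* The derivative of $\Phi^i$ at $m^i+\xi_t^i$ is $\lambda^*$. Each cost difference therefore equals $\lambda^*u_t^i$ plus a term between $\frac\alpha2(u_t^i)^2$ and $\frac L2(u_t^i)^2$. Summing (2) gives $|\sum_{t\le T}\sum_i\mathbb Eu_t^i|\le NB$, so the linear terms vanish in the average. ∎

In particular, no policy beats the benchmark. It remains to absorb $\boldsymbol\xi_t$ in batteries and lines with a small mean-square correction.

## IV. STEERED MULTISCALE ENERGY MANAGEMENT

### A. Balancing a Ring

Consider buses $i\in\mathbb Z/M\mathbb Z$ with inputs $\xi_t^i$, whose average over the ring is $\bar\xi_t$. We seek storage offsets $Q_t^i$ and flows $P_t^i$ from $i$ to $i+1$ such that
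$$Q_{t+1}^i-Q_t^i+P_t^i-P_t^{i-1}=\xi_t^i-\bar\xi_t.\tag{3}$$
Thus $(P,Q)$ is a vector field on space–time with prescribed divergence.

The idea is as follows. The field is a sum of contributions from $n$ scales, each of size about one. With probability exponentially small in $n$ they line up, and the sum has size $n$. We instead stretch each contribution by $n^{1/4}$ perpendicular to the sum of the coarser ones, and shrink it by $n^{1/4}$ along that sum. The parallel parts then total $n^{3/4}$, and the perpendicular parts add in squares to $n^{3/2}$. This steering is causal because coarser scales read older data.

The increments below come from de Rham's smoothing homotopy [12]. Adding perpendicular increments at successive scales is reminiscent of Nash's construction [13].

Fix $\tau>0$ and an integer $n\ge1$ with
$$2^n\ge M\max\{1,1/\tau\}.\tag{4}$$
A point $p=(p_1,p_2)$ has position $p_1$ and time $p_2$. Define
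$$\Xi(p)=\frac{\xi_t^i}{\sigma\sqrt\tau}\quad\text{on the cell }(i-1,i]\times((t-1)\tau,t\tau].$$
Extend $\Xi$ periodically in position, and by zero to $p_2\le0$. Fix a smooth probability density $\rho$ with compact support in $(-1,1)\times(1,2)$.

A *frame* is an upper triangular $2\times2$ matrix with positive diagonal. For a frame $R$ and $w\in\operatorname{supp}\rho$, the point $p-Rw$ lies in the past of $p$. For $z\in\mathbb R^2$, put
$$W(z)=zz^\top+\frac{1+\|z\|^2}nI,\qquad\Omega(R,z)=\frac{R^\top W(z)R}{\operatorname{tr}(R^\top W(z)R)}.$$

Let $\Lambda$ be a large absolute constant, and start from $R_0=(M/8)I$ and $z_0=0$. For $k=0,\dots,n$, perform two steps.

**(S1) Steer.** If $k=n$, set $R_{n+1}=0$. Otherwise, let
$$S_k(p)=\int\rho(w)\,\Omega\big(R_k(p),z_k(p-R_k(p)w)\big)\,dw,\tag{5}$$
and define frames $U_k(p)$ and $R_{k+1}(p)$ by
$$U_kU_k^\top=\frac{2I-S_k}{\sqrt{2+\det S_k}},\qquad R_{k+1}=\Lambda^{-1}R_kU_k.\tag{6}$$

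**(S2) Transport.** With $\varphi(p)=p-[(1-\theta)R_k(p)+\theta R_{k+1}(p)]w$, set
$$\delta_k(p)=\int_0^1\!\!\int\rho(w)\,\Xi(\varphi)\operatorname{adj}(D_p\varphi)\,\partial_\theta\varphi\,dw\,d\theta,\qquad z_{k+1}=z_k+\delta_k.\tag{7}$$

To finish, let $\Xi_0(p)=\int\rho(w)\Xi(p-R_0w)\,dw$, with ring average $\bar\Xi_0(p_2)$. Define
$$\psi(p)=\int_0^{p_1}\big[\Xi_0(x,p_2)-\bar\Xi_0(p_2)\big]dx,\qquad z=(z^{(1)},z^{(2)})=z_{n+1}+(\psi,0).$$
The outputs are the fluxes of $z$ through cell boundaries:
$$P_t^i=\frac\sigma{\sqrt\tau}\int_{(t-1)\tau}^{t\tau}z^{(1)}(i,y)\,dy,\qquad\tilde Q_t^i=\frac\sigma{\sqrt\tau}\int_{i-1}^iz^{(2)}(x,(t-1)\tau)\,dx,\tag{8}$$
and $Q_t^i=\tilde Q_t^i-M^{-1}\sum_j\tilde Q_t^j$.

### B. The Management Algorithm

The algorithm groups the buses of a tree into virtual rings. It uses the constant $C_0$ of Theorem 1 and the map $\pi$ of Lemma 2. Learning the multiplier separately from the battery state follows [1], [14].

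> **Algorithm 1: Steered multiscale management (SMM)**
>
> **Initialize:** Set $n=\lfloor(BF/(128C_0))^{2/3}\rfloor$, $\tau=F/B$, and $M_0=\lfloor2^{n/2}\rfloor$. List the buses in depth-first preorder. If $N<M_0$, form one ring. Otherwise, cut the list into consecutive rings with sizes in $[M_0,2M_0)$. Give each ring a common level $x_1=0$.
>
> **For** $t=1,2,\dots$
>
> 1. *Learning.* Solve $\sum_i\sum_{t'\le t}g^i(\hat\lambda_t;s_{t'}^i)=0$. Set $\hat m_t^i=t^{-1}\sum_{t'\le t}g^i(\hat\lambda_t;s_{t'}^i)$ and $\hat\xi_t^i=g^i(\hat\lambda_t;s_t^i)-\hat m_t^i$.
> 2. *Balancing.* In each ring, of size $M$, compute $(Q_{t+1},P_t)$ from the inputs $\hat\xi$. Set $x_{t+1}=\pi(x_t+M^{-1}\sum_i\hat\xi_t^i)$.
> 3. *Storage.* Set $q_{t+1}^i=B/2+x_{t+1}+[Q_{t+1}^i]_{-B/4}^{B/4}$.
> 4. *Routing.* Set $y_t^i=[P_t^i]_{-F/4}^{F/4}-[P_t^{i-1}]_{-F/4}^{F/4}$, cyclically in each ring. Let $\mathbf f_t$ be the Euclidean projection of $\mathbf H(\hat{\mathbf m}_t+\mathbf y_t)$ onto $\mathcal F$.
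> 5. *Supply.* Set $\mathbf g_t=\mathbf q_{t+1}-\mathbf q_t-\mathbf{Af}_t$.

If $n$ is below a constant $n_0$ fixed in Appendix C, use $Q=P=x=0$ instead. The only statistical information SMM needs is the pair of bounds $\sigma$ and $F$.

## V. OPTIMALITY OF SMM

The analysis rests on the following result.

**Theorem 1 (causal balancing):** There are an absolute constant $\Lambda$ and a constant $C_0=C_0(\sigma)$ such that the following hold under (4).

(i) The pair $(Q_{t+1},P_t)$ is a time-invariant continuous function of a finite window of inputs ending at slot $t$, and (3) holds.

(ii) If the inputs are independent and $\sigma$-sub-Gaussian, then every $Y\in\{\sqrt\tau\,Q_t^i,\ P_t^i/\sqrt\tau\}$ satisfies
$$\mathbb E\exp\Big(\frac{Y^2}{C_0\sqrt n}\Big)\le e^n.\tag{9}$$

*Proof:* See Appendix A. ∎

Thus $|Y|=\mathcal O(n^{3/4})$ except with probability $e^{-n}$, so storage times flow is $\mathcal O(n^{3/2})$. The ring average is handled by a discrete-time version of the pursuit strategy in [11].

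**Lemma 2:** There is a strict contraction $\pi:\mathbb R\to[-B/4,B/4]$, depending only on $M,B,\sigma$, with the following property. For inputs as in Theorem 1(ii), the recursion $x_1=0$, $x_{t+1}=\pi(x_t+\bar\xi_t)$ satisfies
$$\frac1T\sum_{t=1}^T\mathbb E(x_{t+1}-x_t-\bar\xi_t)^2\le\frac C{(MB)^2}.$$

*Proof:* See Appendix B. ∎

**Theorem 2 (achievability):** Under (as1)–(as4), on every radial network, SMM is causal, satisfies (1) in every slot, and has
$$\operatorname{Gap}\le C\Big[(NB)^{-2}+\exp\big(-c(BF)^{2/3}\big)\Big].$$

*Proof:* See Appendix C. ∎

For the converse, let $\bar F=\max_e\big(\bar f^e+|(\mathbf{Hm})^e|\big)$. With identical buses and line limits equal to $F$, we have $\bar F=F$.

**Theorem 3 (converse):** Assume (as1)–(as4), that the network is a path, and that $\operatorname{Var}\xi_t^i\ge\underline\sigma^2>0$ for all $i$. Every feasible policy, even a clairvoyant one, has
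$$\operatorname{Gap}\ge c\Big[(NB)^{-2}+\exp\big(-C(B\bar F)^{2/3}\big)\Big].$$

*Proof:* See Appendix D. ∎

Solving both bounds for $B$ gives the capacity law.

**Corollary 1:** In the setting of Theorem 3, suppose that $\bar F/F$ is bounded by a fixed constant. For $\mu$ below a constant, the infimum of the capacities $B\ge1$ that allow $\operatorname{Gap}\le\mu$ is
$$\Theta\Big(1+\frac1{N\sqrt\mu}+\frac{\log^{3/2}(1/\mu)}F\Big),$$
uniformly in $N$ and $F$, for causal and clairvoyant policies alike. The upper bound holds on every radial network under (as1)–(as4).

For fixed $N$, the order is $1/\sqrt\mu$ with no logarithm. Once $N\ge1/\sqrt\mu$, the requirement is polylogarithmic.

**Corollary 2:** Consider the infinite line of [4], with i.i.d. standard Gaussian net generation, storage $B\ge1$, and line capacity $F\ge1$. Let the cost be expected fast generation plus line overload, averaged over buses and slots. As $BF\to\infty$, the optimal causal cost is $\exp(-\Theta((BF)^{2/3}))$.

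*Proof:* See Appendix D. ∎

The conditional lower bound with exponent $\sqrt{BF}$ in [4, Table 1] therefore does not hold.

In a meshed grid, Kirchhoff's laws prevent routing along a chosen tree. A linear rule still gives a weaker bound.

**Theorem 4 (meshed networks):** Under (as1)–(as4), on every connected network, a causal policy with the same learning step has
$$\operatorname{Gap}\le C\Big[(NB)^{-2}+N^C\exp\big(-cBF/\log N\big)\Big].$$

*Proof:* See Appendix E. ∎

## VI. CONCLUSION

With ideal batteries, independent fluctuations, and line headroom, a large radial grid needs per-bus storage of order at most $\log^{3/2}(1/\mu)$. On homogeneous paths this order is exact, and foresight improves only the constant.

The results concern orders of growth. Constants were not optimized, and the computational cost of SMM was not analyzed. The sharp order for meshed grids, and the effects of wear costs and common weather, are not settled here.

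## APPENDIX A: PROOF OF THEOREM 1

Each $S_k$ is positive semidefinite with trace one, so $\det(2I-S_k)=2+\det S_k$. Hence $\det U_k=1$, and the eigenvalues of $U_kU_k^\top$ lie in $[1/\sqrt2,\sqrt2]$. In particular, $\|U_k^{\pm1}\|\le1.2$. Since $5/(4\sqrt2)<0.9$, (6) also gives
$$d^\top S_kd\ge\tfrac34\|d\|^2\quad\Longrightarrow\quad\|U_k^\top d\|^2\le0.9\|d\|^2.\tag{10}$$

### Step 1: The frames vary slowly

Fix $p$ and $k\le n$. Write $R=R_k(p)$ and $E(v)=R^{-1}R_k(p+Rv)$. We claim that, for large $\Lambda$,
$$\|E-I\|_{C^2(\|v\|\le1)}\le1/100.\tag{11}$$
This is trivial for $k=0$. Assume it for some $k<n$ and all $p$. Substituting $\omega=E(v)w-v$ in (5) gives
$$S_k(p+Rv)=\int\rho\big(E^{-1}(\omega+v)\big)\frac{E^\top\Omega_\omega E}{\operatorname{tr}(E^\top\Omega_\omega E)}\,\frac{d\omega}{\det E}.$$
Here $\Omega_\omega=\Omega(R,z_k(p-R\omega))$ is positive semidefinite, has trace one, and does not depend on $v$. The $C^2$ norm in $v$ is thus bounded by an absolute constant, whatever $z_k$ is.

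The frame $U_k$ is a smooth function of $S_k$ on a compact set. Therefore $E^+(v):=E(v)U_k(p+Rv)$ has $C^2$ norm bounded independently of $\Lambda$. With $U=U_k(p)=E^+(0)$, the function in (11) at level $k+1$ is $U^{-1}E^+(Uv/\Lambda)$. Its $C^2$ distance from $I$ is at most an absolute constant divided by $\Lambda$. Fixing a large $\Lambda\ge10$ proves (11).

### Step 2: Conservation and causality

For a smooth function $\chi$, Piola's identity $\sum_a\partial_a[\operatorname{adj}D\varphi]_{ab}=0$ and Jacobi's formula yield
$$\operatorname{div}_p\big[\chi(\varphi)\operatorname{adj}(D\varphi)\,\partial_\theta\varphi\big]=\partial_\theta\big[\chi(\varphi)\det D\varphi\big].$$
Integrate against $\rho(w)\,dw\,d\theta$ and sum over $k$. The right side telescopes to $\chi(p)-\int\rho(w)\chi(p-R_0w)\,dw$.

Keeping the frames fixed, let $\chi\to\Xi$ almost everywhere and locally boundedly. For $\theta<1$, the map $w\mapsto\varphi$ is affine and invertible, so dominated convergence applies. Hence $\operatorname{div}z_{n+1}=\Xi-\Xi_0$ in distributions, and
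$$\operatorname{div}z=\Xi-\bar\Xi_0(p_2).$$
The field $z$ is continuous. Integrating over a cell and subtracting the ring average of the resulting identities gives (3).

By induction in (5)–(7), the values $R_k(p)$, $DR_k(p)$, and $z_k(p)$ depend only on $\Xi$ in a time interval of bounded length ending at $p_2$. Here time derivatives are taken from the left. The same induction, using the formula in Step 1 and dominated convergence, shows joint continuity in $p$ and the inputs. The construction commutes with shifts by whole slots. This proves (i).

### Step 3: The size of one increment

Fix $p$ for the rest of the proof. Let $(a_k,r_k)$ be the diagonal of $R_k=R_k(p)$, and let $\hat R_k=R_k/\sqrt{a_kr_k}$. Then $a_k\le M/8$ and $r_{k+1}\le1.2r_k/\Lambda$. By (4), $r_n\le\tau$.

Let $\mathcal D=(-4,4)\times(1/(2\Lambda),4)$. For $k<n$, define
$$G_k=\sup\Big\{\sqrt{a_kr_k}\,\Big|\int\phi(\omega)\,\Xi(p-R_k\omega)\,d\omega\Big|:\ \phi\in C_c^\infty(\mathcal D),\ \|\phi\|_{C^4}\le1\Big\}.$$
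Put $E^\theta=(1-\theta)E+\theta E^+/\Lambda$. The adjugate commutes with conjugation, so (7) becomes
$$R_k^{-1}\delta_k(p+R_kv)=\int_0^1\!\!\int\rho(w)\,\Xi\big(p-R_k(E^\theta w-v)\big)\operatorname{adj}\big(I-D_v[E^\theta w]\big)\Big(E-\frac{E^+}\Lambda\Big)w\,dw\,d\theta.$$

Let $\|v\|\le1$ and $v_2\le0$. The matrix $E^\theta$ is triangular, with norm at most $1.01$ and diagonal entries at least $0.8/\Lambda$. Substituting $\omega=E^\theta w-v$ turns the right side into $\int\kappa(v,\omega)\Xi(p-R_k\omega)\,d\omega$. By Step 1, both $\kappa$ and $D_v\kappa$ are smooth in $\omega$, compactly supported in $\mathcal D$, and have $C^4$ norms in $\omega$ at most $C$. Consequently,
$$\|\hat R_k^{-1}\delta_k(p)\|\le CG_k,\tag{12}$$
$$\|\hat R_k^{-1}[\delta_k(p+R_kv)-\delta_k(p)]\|\le C\|v\|G_k.\tag{13}$$

For the finest scales, define
$$G_n=\sqrt\tau\,\sup\,|\mathcal I|^{-1/2}\Big|\int_{\mathcal I}\Xi(x,y)\,dx\Big|,$$
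where the supremum runs over intervals with $0<|\mathcal I|\le M$ and times $y\in[p_2-4\tau,p_2]$. Let $R$ be a frame with diagonal entries $a\le M/8$ and $r\le\tau$. For $\phi$ supported in $(-4,4)\times(0,4)$, integration by parts in $\omega_1$ gives
$$\Big|\int\phi(\omega)\,\Xi(p-R\omega)\,d\omega\Big|\le\frac{C\|\phi\|_{C^1}G_n}{\sqrt{a\tau}}.\tag{14}$$
Thus $G_k\le C\sqrt{r_k/\tau}\,G_n$ whenever $k<n$ and $r_k\le\tau$. Summing a geometric series,
$$\sum_{k<n:\ r_k\le\tau}G_k^2\le CG_n^2.\tag{15}$$
Finally, apply (14) with $R=(1-\theta)R_n$ inside (7). Since $(1-\theta)^{-1/2}$ is integrable, (12) holds for $k=n$ as well.

### Step 4: The effect of steering

Let $\Gamma=\sum_{k=0}^nG_k^2$ and $Z=\max_{k\le n+1}\|z_k(p)\|$. We prove the deterministic bound
$$Z\le C\big(1+n^{1/4}\sqrt\Gamma\big).\tag{16}$$

*The frames have bounded eccentricity.* Let $h_k=\|\hat R_k\|^2$, and let $e,e'$ be orthonormal eigenvectors of $\hat R_k^\top\hat R_k$ with eigenvalues $h_k$ and $1/h_k$. Every matrix $W(\cdot)$ has condition number at most $n+1$. Hence $e'^\top S_ke'\le(n+1)/h_k^2$.

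If $h_k\ge4\sqrt n$, it follows that $e^\top S_ke\ge3/4$. Since $\hat R_{k+1}=\hat R_kU_k$, (10) gives
$$h_{k+1}\le h_k\|U_k^\top e\|^2+h_k^{-1}\|U_k^\top e'\|^2\le0.9h_k+\sqrt2/h_k\le h_k.$$
In all cases $h_{k+1}\le\sqrt2\,h_k$, and $h_0=1$. Therefore
$$h_k\le6\sqrt n\quad\text{for all }k\le n.\tag{17}$$

*The frames stay aligned.* Write $z_k=z_k(p)$ and define
$$d_k=\hat R_k^\top z_k,\qquad\tilde G_k=\sum_{j<k}2^{j-k}G_j,\qquad\beta_k=\sqrt n\,\tilde G_k+n^{-1/4}(1+Z).$$
Let $k<n$, $w\in\operatorname{supp}\rho$, and $z'=z_k(p-R_kw)$. For $j<k$, the vector $v=-R_j^{-1}R_kw$ satisfies $\|v\|\le2^{j-k}$ and $v_2\le0$. By (13) and (17),
$$\|z'-z_k\|\le Cn^{1/4}\tilde G_k.$$

Set $d'=\hat R_k^\top z'$. Then $\|d'-d_k\|\le C\beta_k$. Moreover, $\hat R_k^\top W(z')\hat R_k$ equals $d'd'^\top$ plus a positive semidefinite matrix of trace at most
$$Cn^{-1/2}(1+\|z'\|^2)\le C\beta_k^2.$$
If $\|d_k\|$ exceeds a sufficiently large multiple of $\beta_k$, we obtain
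$$d_k^\top\Omega(R_k,z')d_k\ge\frac{(d_k^\top d')^2}{\|d'\|^2+C\beta_k^2}\ge\tfrac34\|d_k\|^2.$$
This holds for every $w\in\operatorname{supp}\rho$, so (10) applies. Otherwise $\|d_k\|\le C\beta_k$. In both cases,
$$\|U_k^\top d_k\|\le0.95\|d_k\|+C\beta_k.$$

Now $d_{k+1}=U_k^\top(d_k+\hat R_k^\top\delta_k)$. By (12) and (17),
$$\|d_{k+1}\|\le0.95\|d_k\|+C\beta_k+C\sqrt n\,G_k.$$
Since $d_0=0$, Young's convolution inequality gives
$$\Big(\sum_{k\le n}\|d_k\|^2\Big)^{1/2}\le C\sqrt{n\Gamma}+Cn^{1/4}(1+Z).\tag{18}$$

*The sum grows slowly.* Again by (12) and (17),
$$\|z_{k+1}\|^2-\|z_k\|^2=2d_k^\top\hat R_k^{-1}\delta_k+\|\delta_k\|^2\le C\|d_k\|G_k+C\sqrt n\,G_k^2.$$
Summing, and using Cauchy–Schwarz with (18), yields
$$Z^2\le C\sqrt n\,\Gamma+Cn^{1/4}\sqrt\Gamma\,(1+Z).$$
This implies (16).

### Step 5: An exponential moment for $\Gamma$

Let $\phi$ be a deterministic function on the cylinder $(\mathbb R/M\mathbb Z)\times\mathbb R$. Each cell has area $\tau$, so Cauchy–Schwarz on each cell shows that
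$$\int\phi\,\Xi\ \text{ is }\|\phi\|_{L^2}\text{-sub-Gaussian.}\tag{19}$$

Suppose first that $R_k$ is deterministic. Expand the test functions in the real orthonormal trigonometric basis $(e_j)_{j\in\mathbb Z^2}$ of $(-4,4)^2$. This gives
$$G_k\le C\sum_j\frac{|X_j|}{(1+\|j\|)^4},\qquad X_j=\sqrt{a_kr_k}\int_{\mathcal D}e_j(\omega)\,\Xi(p-R_k\omega)\,d\omega.$$
Horizontal sections of $p-R_k\mathcal D$ have length $8a_k\le M$, so this set does not overlap itself on the cylinder. By (19), each $X_j$ is $1$-sub-Gaussian. Jensen's inequality then gives $\mathbb Ee^{cG_k^2}\le2$.

For the actual random frames, set $r_{-1}=5r_0$ and $\nu_k=\lceil(p_2-r_k)/\tau\rceil$. Let $\mathcal H_t$ be generated by the inputs up to slot $t$, and be trivial for $t\le0$.

By (5), $S_j(p)$ reads $z_j$ only at times up to $p_2-r_j$. By causality and induction on $j$, changing inputs after slot $\nu_k$ leaves $R_0(p),\dots,R_{k+1}(p)$ unchanged. The $\nu_k$ are therefore nondecreasing stopping times, and $R_k$ is $\mathcal H_{\nu_{k-1}}$-measurable.

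The variable $G_k$ reads $\Xi$ only at times in $(p_2-4r_k,\ p_2-r_k/(2\Lambda))$. If $r_k>\tau$, these times all lie after slot $\nu_{k-1}$, because $r_{k-1}\ge5r_k$. Writing $G_k'=G_k\mathbb 1\{r_k>\tau\}$, we conclude that
$$\mathbb E\big[e^{cG_k'^2}\mid\mathcal H_{\nu_{k-1}}\big]\le2.$$

Also $r_{k+2}\le r_k/(2\Lambda)$, so $G_k'$ is $\mathcal H_{\nu_{k+2}}$-measurable when $k+2\le n$. Successive conditioning within each residue class modulo $3$ gives
$$\mathbb E\exp\Big(c\sum_{k<n,\ k\equiv j}G_k'^2\Big)\le2^n,\qquad j=0,1,2.$$

A real interval consists of whole cells and at most two partial cells. Hence $G_n$ is at most three times the maximum absolute value of at most $5M^2$ normalized arc sums, each $1$-sub-Gaussian. Thus $\mathbb Ee^{cG_n^2}\le10M^2\le e^{Cn}$. Hölder's inequality and (15) now give
$$\mathbb Ee^{c\Gamma}\le e^{Cn}.\tag{20}$$

### Step 6: Conclusion

The variable $\psi(p)$ integrates $\Xi$ against a deterministic kernel on the cylinder. This kernel is bounded by $C/M$ and supported in a time strip of height $M/8$. By (19), $\psi(p)$ is $C$-sub-Gaussian.

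Together with (16) and (20), this gives $\mathbb E\exp(c\|z(p)\|^2/\sqrt n)\le e^{Cn}$ for every $p$. By (8), each $Y/\sigma$ is an average of a component of $z$, or a difference of two such averages. Jensen's inequality proves (9) for large $C_0$. ∎

## APPENDIX B: PROOF OF LEMMA 2

Rescale energy by $\sqrt M/\sigma$. The input $\zeta$ is then $1$-sub-Gaussian, and the allowed interval is $[-b,b]$ with $b=\sqrt MB/(4\sigma)$. We need mean-square error $C/b^2$.

If $b<100$, take $\pi=0$. Otherwise, for a large constant $K$, define
$$V(x)=-K\log(1-x^2/b^2),\qquad\pi(w)=\arg\min_{|x|<b}\big[(x-w)^2+V(x)\big].$$
Since $V$ is strongly convex, $\pi$ is a strict contraction. As $V\ge0=V(0)$, telescoping reduces the lemma to
$$\mathbb E\min_\Delta\big[(\Delta-\zeta)^2+V(x+\Delta)-V(x)\big]\le C/b^2\quad\text{for }|x|<b.\tag{21}$$

By symmetry, assume $x\ge0$, and put $d=b-x$. Let $\tilde\zeta$ be $\zeta\mathbb 1\{|\zeta|\le d/8\}$ minus its mean. Then $|\tilde\zeta|\le d/4$ and $\mathbb E\tilde\zeta^2\le1$. The fourth moment of $\zeta$ gives $\mathbb E(\zeta-\tilde\zeta)^2\le C_1/d^2$ with $C_1$ absolute.

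Try $\Delta=\tilde\zeta-\eta$ with $0\le\eta\le d/4$. Since $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, the left side of (21) is at most
$$\frac{C_1}{d^2}+\eta^2-K\eta\Big(\frac1d-\frac1{2b-d}\Big)+\frac{2K(1+\eta^2)}{d^2}.$$

- If $d\ge b/2$, take $\eta=0$ to obtain $C/b^2$.
- If $8\le d<b/2$, take $\eta=16/d$. The bound is at most $(C_1+256-2K/3)/d^2$, which is negative for large $K$.
- If $d<8$, use $\Delta=-1$ instead. This gives at most $2-K\log(9/8)-K\log(0.99)$, which is negative for $K\ge20$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Causality follows from Theorem 1(i), and steps 3–5 of Algorithm 1 enforce (1). We first analyze the *informed* policy, which uses $(\mathbf m,\boldsymbol\xi_t)$ in place of their estimates.

For $n\ge1$, the bounds $B,F\ge1$ give $\tau^{\pm1}\le BF\le Cn^{3/2}$. Every ring has $M<2^{1+n/2}$, so (4) holds once $n$ is at least a constant $n_0$. If $n<n_0$, then $BF$ is bounded and $\mathbf u_t=-\boldsymbol\xi_t$ for $t\ge2$, which suffices. Assume $n\ge n_0$.

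*Flows.* Exports sum to zero on each ring. Their sum over a prefix of the preorder is therefore a difference of at most two clipped flows, and has magnitude at most $F/2$. Every subtree is an interval of the preorder, so its total export has magnitude at most $F$. This is the flow on the line above the subtree. By (as4), the projection in step 4 is inactive.

*Corrections.* By (2) and (3), for $t\ge2$ the correction $u_t^i$ equals $x_{t+1}-x_t-\bar\xi_t$ plus a signed sum of four clipping errors.

A variable is clipped only if its $Y$ in Theorem 1 satisfies $Y^2>BF/16\ge8C_0n^{3/2}$. For $X=Y^2/(C_0\sqrt n)$, we have $X\mathbb 1\{X>8n\}\le2e^{X-4n}$. By (9), each clipping error has mean square at most $Cn^2e^{-3n}$. Lemma 2 and $M\ge\min\{N,M_0\}$ give, for every bus,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E(u_t^i)^2\le C(NB)^{-2}+C2^{-n}.\tag{22}$$

*Learning.* The lower slope bound on $g^i$ gives
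$$|\hat\lambda_t-\lambda^*|\le\frac L{Nt}\Big|\sum_i\sum_{t'\le t}\xi_{t'}^i\Big|.$$
With the upper slope bound and the law of large numbers, $\hat{\mathbf m}_t\to\mathbf m$ and $\hat{\boldsymbol\xi}_t-\boldsymbol\xi_t\to\mathbf 0$ in mean square.

By Theorem 1(i) and tightness of the input windows, the ring outputs of SMM and of the informed policy differ by a quantity tending to zero in probability. The same holds for the common levels, since $\pi$ is a strict contraction. It therefore holds for $\mathbf q_t$, $\mathbf f_t$, and $\mathbf g_t$.

These last differences are bounded because of (1), so they also vanish in mean square. Hence (22) holds for SMM, and Lemma 1 completes the proof. ∎

## APPENDIX D: PROOFS OF THEOREM 3 AND COROLLARY 2

For a set $\mathcal S$ of bus–slot pairs, let $\xi(\mathcal S)$ and $u(\mathcal S)$ denote sums over $\mathcal S$. By the Berry–Esseen theorem, every deterministic $\mathcal S$ larger than a constant satisfies
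$$\mathbb P\Big[\xi(\mathcal S)\le-\tfrac12\underline\sigma\sqrt{|\mathcal S|}\Big]\ge\tfrac14.\tag{23}$$

*The first term.* Take all buses over $T_1=\lceil CNB^2\rceil$ consecutive slots. With probability at least $1/4$, their total fluctuation is at most $-2NB$. By (2), their total correction is then at least $NB$. By Cauchy–Schwarz, the average of $(u_t^i)^2$ over the block is at least $(B/T_1)^2$. Tiling time with such blocks gives $\mathcal U\ge c(NB)^{-2}$.

*The second term.* We adapt the multiscale triangle construction used for the Leighton–Shor lower bound; see [6], [7], [9]. Put
$$B'=\lceil B\rceil,\quad F'=\lceil\bar F\rceil,\quad J=256,\quad n=\lceil K(B'F')^{2/3}\rceil,\quad\ell=J^{2n},$$
where $K$ is a large constant. Consider a box of $N_0=\ell F'$ consecutive buses and $T_0=\ell B'$ slots, both numbered from one. For $\gamma:[0,1]\to[0,1]$, let
$$\mathcal S(\gamma)=\{(i,t):1\le t\le T_0,\ 1\le i\le N_0\gamma(t/T_0)\}.$$

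Start from $\gamma_0=0$. At level $k=1,\dots,n$, divide $[0,1]$ into $J^k$ equal intervals. On each, consider the tent that vanishes at the endpoints and has slopes $\pm n^{-1/2}$. Adding it to $\gamma_{k-1}$ would add a set $\Delta$ of pairs. Counting over the middle half of the interval shows that
$$|\Delta|\ge N_0T_0J^{-2k}/(32\sqrt n).$$
Add the tent exactly when the event in (23) holds for $\Delta$, and call the resulting curve $\gamma_k$. The tent heights sum over levels to less than one, so the curve stays in the box.

For each fixed candidate for $\gamma_{k-1}$, the $J^k$ events are independent. By Hoeffding's inequality, fewer than $J^k/8$ occur with probability at most $e^{-J^k/32}$. There are at most $2^{2J^{k-1}}$ candidates. A union bound over candidates and levels has total at most $\sum_ke^{-6J^{k-1}}<1/2$. Thus, with probability at least $1/2$,
$$-\xi(\mathcal S(\gamma_n))\ge cn^{3/4}\sqrt{N_0T_0}\ge4\ell B'F'+1,\tag{24}$$
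where the last inequality holds for large $K$.

The derivatives of distinct tents are orthogonal, so $\int|\gamma_n'|\le(\int\gamma_n'^2)^{1/2}\le1$. The curve has at most $2J^n$ linear pieces. Hence $N_0\gamma_n$ makes at most $N_0+2J^n\le2N_0$ upcrossings of integer levels. This bounds the total number, over all buses, of maximal runs of slots spent in $\mathcal S(\gamma_n)$.

Now sum (2) over $\mathcal S(\gamma_n)$. Each run contributes at most $B'$ in magnitude. Each slot contributes two boundary flows, each at most $F'$. Therefore
$$|\xi(\mathcal S(\gamma_n))+u(\mathcal S(\gamma_n))|\le2N_0B'+2T_0F'=4\ell B'F'.\tag{25}$$
On the event (24), we get $u(\mathcal S(\gamma_n))\ge1$. The average of $(u_t^i)^2$ over the box is then at least $(N_0T_0)^{-2}$.

If $N\ge N_0$, disjoint boxes cover at least half the buses, and $\mathcal U\ge\exp(-C(B\bar F)^{2/3})$. If $N<N_0$, the first term already gives this bound. The deductions hold on each sample path, so they cover clairvoyant policies. Lemma 1 proves Theorem 3. ∎

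*Proof of Corollary 2:* Here $\xi_t^i$ is the net generation, and fast generation is $(u_t^i)_+$. Apply the informed policy on consecutive rings of size $M_0$. No line is overloaded, and (22) holds without its first term. Cauchy–Schwarz gives the upper bound.

For the converse, allowing overloads adds their sum over the boundary lines to the right side of (25). On the event (24), fast generation in the box and overloads on lines touching it total at least one. Each line touches at most two boxes in a slot. The average cost is therefore at least $1/(4N_0T_0)\ge\exp(-C(BF)^{2/3})$. ∎

## APPENDIX E: PROOF OF THEOREM 4

Kirchhoff's theorem [15, Ch. II] states that the DC flow for given exports is the average of the flows that route them on spanning trees. Each tree has probability proportional to the product of its susceptances. Thus $\mathbf H=\sum_{\mathcal T}p_{\mathcal T}\mathbf H_{\mathcal T}\boldsymbol\Pi$, where $\boldsymbol\Pi$ is the orthogonal projection onto zero-sum vectors. Each row of $\mathbf H_{\mathcal T}$ is zero or a signed indicator of an interval in the preorder of $\mathcal T$.

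Let $\ell=1+\lceil\log_2N\rceil$. We use the standard dyadic factorization, as in [16]. Every interval is a disjoint union of at most $2\ell$ dyadic intervals, and each bus lies in at most $\ell$ of them. Hence $\mathbf H_{\mathcal T}\boldsymbol\Pi=\mathbf X_{\mathcal T}\mathbf Y_{\mathcal T}$ with $\mathbf Y_{\mathcal T}\mathbf 1=\mathbf 0$. The squared row norms of $\mathbf X_{\mathcal T}$ are at most $2\ell$, and the squared column norms of $\mathbf Y_{\mathcal T}$ are at most $4\ell$. Concatenating these factors with weights $\sqrt{p_{\mathcal T}}$ gives $\mathbf H=\mathbf{XY}$ with the same bounds.

Set $\tau=F/B$ and $\mathbf K=(\mathbf I+\mathbf Y^\top\mathbf Y/\tau)^{-1}$. Run Algorithm 1 with all buses in one group, replacing the ring outputs and exports by
$$\mathbf w_t=\mathbf Q_t+\boldsymbol\Pi\hat{\boldsymbol\xi}_t,\qquad\mathbf y_t=\mathbf{Kw}_t,\qquad\mathbf Q_{t+1}=(\mathbf I-\mathbf K)\mathbf w_t,\qquad\mathbf Q_1=\mathbf 0.$$
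All these vectors have zero sum. The filter is stable, so the learning argument of Appendix C applies. It suffices to treat the informed policy.

Since $\sum_{j\ge0}(\mathbf I-\mathbf K)^{2j}\preceq\mathbf K^{-1}$, each linear form $\mathbf v^\top\mathbf w_t$ is $\sigma(\mathbf v^\top\mathbf K^{-1}\mathbf v)^{1/2}$-sub-Gaussian. Moreover,
$$(\mathbf I-\mathbf K)^2\mathbf K^{-1}\preceq\mathbf Y^\top\mathbf Y/\tau,\qquad\mathbf{HKH}^\top\preceq\tau\mathbf{XX}^\top.$$
Thus every $\sqrt\tau\,Q_t^i$ and $(\mathbf{Hy}_t)^e/\sqrt\tau$ is $C\sqrt\ell$-sub-Gaussian. In a given slot, clipping or projection is active with probability at most $CN^2e^{-cBF/\ell}$.

Because $\mathbf{Hm}\in\mathcal F$, the projection moves the flow by at most $\|\mathbf{Hy}_t\|$. By Cauchy–Schwarz, the mean-square corrections caused by clipping and projection are at most
$$C(NBF)^Ce^{-cBF/\ell}\le CN^{C'}e^{-c'BF/\log N}.$$
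Adding the bound of Lemma 2 with $M=N$ and applying Lemma 1 completes the proof. ∎
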